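# An oracle inequality for Lévy densities under a necessary and sufficient sampling condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate Lévy process with a finite logarithmic moment is sampled with mesh size $\Delta\le1$ up to time $T$. Its Lévy density is to be estimated in $L^2$ on a cube away from the origin. The drift, the Brownian part and the Lévy measure outside the cube are unknown. For piecewise polynomial sieves we construct a penalised estimator and prove an oracle inequality that requires no relation between $\Delta$ and $T$. Discrete sampling inflates the variance term by the exponential of an explicit functional of the triplet. For sieves with at most $\sqrt T$ cells, a local lower bound at every such process shows that this exponent is sharp up to constants. As a consequence, we determine exactly when a variance term of order $1/T$ is attainable for each sieve, over all processes that differ from a given one by a drift and a finite jump measure. Either the paths have finite variation, or $\Delta V(\log T)\to0$, where $V$ is a truncated variation. For fixed $\Delta$, finite variation is therefore necessary and sufficient. A second criterion determines when analytic Lévy densities can be estimated at almost parametric rates.

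**Keywords:** Lévy density, oracle inequality, sampling frequency, finite variation, adaptive model selection, lower bound

**AMS Subject Classification:** 60G51, 62C20, 62G07, 62G20

## 1. Introduction

### 1.1. *Lévy processes*

When a path is recorded on a time grid, each large jump is blurred by everything else that happens in the same sampling interval. The usual remedy is to sample so fast that the blur can be ignored. This paper determines, process by process, how fast one actually has to sample.

Let $X$ be a $d$-dimensional Lévy process with triplet $(b,\sigma^2,F)$, and write $|\cdot|$ for the maximum norm. Then $Ee^{iu\cdot X_t}=e^{t\psi(u)}$ with
$$\psi(u)=ib\cdot u-\tfrac12u^\top\sigma^2u+\int\big(e^{iu\cdot x}-1-iu\cdot x\,1_{\{|x|\le1\}}\big)F(dx).$$
We measure the activity and the variation of $X$ at scale $1/t$ by
$$\Psi(t):=t^2\operatorname{tr}\sigma^2+\int(1\wedge t^2|x|^2)F(dx),\qquad V(t):=t\operatorname{tr}\sigma^2+\int_{|x|\le1}(|x|\wedge t|x|^2)F(dx).$$
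The paths have finite variation exactly when $\sigma^2=0$ and $\int_{|x|\le1}|x|F(dx)<\infty$ (Sato 1999, Theorem 21.9), that is, when $V$ is bounded.

### 1.2. *Methodology*

The target is the density $f$ of $F$ on a compact set $\mathbb D$ away from the origin. The data are the increments over a grid with mesh size $\Delta_n$ and horizon $T_n\to\infty$. Given finite-dimensional sieves $\mathbb S_m\subseteq L^2(\mathbb D)$ with orthogonal projections $\mathcal P_m$, one looks for an estimator satisfying an oracle inequality
$$E\|f-\hat f^n\|^2_{L^2(\mathbb D)}\le K\inf_m\Big(\|f-\mathcal P_mf\|^2_{L^2(\mathbb D)}+\frac{K_m}{T_n}\Big),\tag{1}$$
with constants that do not depend on $n$. The appeal of (1) is its locality: the jumps need to be modelled on $\mathbb D$ only.

Figueroa-López and Houdré (2006) proved such a bound when the jumps are observed. Ueltzhöfer and Klüppelberg (2011) obtained one for discrete multivariate data under the condition $\sup_nT_n\Delta_n<\infty$. We show that, for piecewise polynomials on a cube, bounded mesh sizes and a finite logarithmic moment, the exact condition is
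$$X\text{ has finite variation},\qquad\text{or}\qquad\Delta_nV(\log T_n)\to0.\tag{2}$$
Under (2), a single estimator satisfies (1) without knowledge of the triplet. If (2) fails, no estimator satisfies (1) for all processes that differ from $X$ by a drift and a finite jump measure, even if the constants may depend on the process. Thus processes of finite variation need no high-frequency sampling at all, and $\Delta_n\log T_n\to0$ is always enough. We assume neither regular variation nor isotropy, and $F$ may be singular outside $\mathbb D$.

For the upper bound, we test the empirical characteristic exponent against a kernel whose support fits into one cell of the sieve. The kernel is a convolution of uniform laws, as in Ingham (1934), and the data choose their widths. The sieve is selected by comparing resolutions, in the spirit of Goldenshluger and Lepski (2011).

For the lower bound, we fold the small jumps into a cone, which leaves the modulus of the characteristic function unchanged. Convolution with the folded law moves mass in one direction only. Inverting it therefore produces a perturbation outside $\mathbb D$ that masks a prescribed perturbation inside. This is a probabilistic version of the one-sided factorisation of Paley and Wiener (1934). A related threshold occurs in the control of fractional heat equations (Micu and Zuazua 2006).

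Further results for high-frequency data are due to Figueroa-López (2009), Comte and Genon-Catalot (2011) and Duval and Mariucci (2021). The spectral method, which also covers fixed $\Delta$, was developed by Belomestny and Reiß (2006) and Neumann and Reiß (2009). Steffen (2023) gives multivariate rates in both regimes.

The closest results at low frequency are the oracle inequalities of Comte and Genon-Catalot (2010), for band-limited sieves on the real line, and of Kappus (2014), for linear functionals. Both assume finite variation in order to construct their estimators, and neither shows it to be necessary. The rates of Kappus (2014) under Sobolev or local Hölder smoothness are logarithmic as soon as the characteristic function decays like $\exp(-c|u|^\beta)$ with $\beta>0$. Parametric rates for distribution functions of $F$ were obtained under polynomial decay by Nickl and Reiß (2012), with information bounds by Trabs (2015). By contrast, (2) covers every $\beta<1$ at fixed $\Delta$. In the same range, we show that densities which are analytic on $\mathbb D$ can be estimated at almost parametric rates.

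Section 2 defines the estimator, Section 3 states the results, and Section 4 evaluates the criteria for standard models. The appendix contains the proofs.

## 2. Penalised estimation

### 2.1. *The statistical problem*

At stage $n$ we observe the increments $X_{j\Delta_n}-X_{(j-1)\Delta_n}$ for $j=1,\dots,2N$, where $2N=T_n/\Delta_n$. We usually drop the index $n$, and we put $L:=\log T$. Throughout, $T\ge3$ and $\Delta\le1$. For bounded mesh sizes, the latter is a choice of time unit.

The domain $\mathbb D$ is a compact axis-parallel cube of side $h_0$ with $0\notin\mathbb D$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb D)$. Let $\mathcal L(A)$ be the class of Lévy processes such that $F_{|\mathbb D}$ has a density $f$ and
$$|b|+\operatorname{tr}\sigma^2+\int\log(1+|x|^2)F(dx)+\|f\|\le A,$$
and let $\mathcal L:=\bigcup_A\mathcal L(A)$.

For $m\in\mathbb N_0$, let $\mathcal D_m$ be the partition of $\mathbb D$ into cubes of side $h_m:=2^{-m}h_0$, called cells. For $r\in\mathbb N$, the sieve $\mathbb S_m$ consists of the functions that are, on each cell, polynomials of degree less than $r$ in each variable. Its dimension is $d_m=r^d2^{md}$. The *core* of a cell is the concentric cube of half the side, and $\mathbb D_m^\circ$ is the union of the cores.

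### 2.2. *Local kernels*

Let $\mathcal Fg(u):=\int e^{iu\cdot x}g(x)dx$. Denote the empirical characteristic functions of the first and the last $N$ increments by $\tilde\varphi$ and $\hat\varphi$, respectively. The first half of the sample measures how difficult each frequency is. We set
$$\tilde\phi(t):=\min_{|u|\le t}|\tilde\varphi(u)|,\qquad U:=\max\{t\le T^2:\tilde\phi(t)\ge T^{-1/8}\},$$
$$W(t):=\begin{cases}\tilde\phi(t+1)^{-4},&t+1\le U,\\ T^6,&\text{otherwise.}\end{cases}$$

A finite, possibly empty, sequence $a=(a_l)$ of positive numbers is *$m$-admissible* if $a_l\le h_m/r$ for all $l$ and $\sum_la_l\le h_m/8$. Put
$$\mathcal E_a(t):=\prod_l\Big(1\wedge\frac1{a_lt}\Big),\qquad\Xi_m:=\inf_{a\ m\text{-admissible}}\ \sup_{t\ge0}\,\mathcal E_a(t)^2W(t).$$
Then $1\le\Xi_m\le T^6$, and $\Xi_m$ is non-decreasing in $m$. We select a sequence $a$ for which the supremum is at most $2\Xi_m$. Rational sequences suffice, so the selection can be made measurable.

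Append $d+3$ copies of $a_0:=h_m/(8(d+3)r)$ to this sequence. Let $\kappa_m$ be the $d$-fold tensor power of the convolution of the uniform densities on all the intervals $[-a_l,a_l]$. It is a probability density of class $C^2$ that vanishes outside $[-h_m/4,h_m/4]^d$. In particular, the values of $\kappa_m*g$ on a core depend only on the values of $g$ on its cell.

**Lemma 2.1 (locality and stability).** *For $X\in\mathcal L$, we have $\mathcal F^{-1}[\psi\,\mathcal F\kappa_m]=\kappa_m*f$ on $\mathbb D_m^\circ$. Moreover, there is a constant $C$, depending only on $d$, such that*
$$\|g\|\le e^{Cr}\|\kappa_m*g\|_{L^2(\mathbb D_m^\circ)}\qquad(g\in\mathbb S_m).$$

Let $\Delta\hat\psi$ be the continuous logarithm of $\hat\varphi$ on $\{|u|\le U\}$ that vanishes at the origin. If $\hat\varphi$ has a zero in this set, put $\hat\psi:=0$. We estimate $\kappa_m*f$ on $\mathbb D_m^\circ$ by
$$\hat\nu_m:=\mathcal F^{-1}\big[1_{\{|u|\le U\}}\,\hat\psi\,\mathcal F\kappa_m\big].$$

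### 2.3. *Penalisation and model selection*

Define
$$v_m:=\frac{r^4d_m\Xi_m}{T},\qquad\operatorname{pen}_n(m):=v_m\log^2(eTv_m),\qquad M_n:=\{m:\operatorname{pen}_n(m)\le1\},$$
and the contrast
$$\gamma^n(g):=\max_{m\in M_n}\Big(\|\kappa_m*g-\hat\nu_m\|_{L^2(\mathbb D_m^\circ)}-\operatorname{pen}_n(m)^{1/2}\Big)_+.$$
Let $(m^{\rm pen}_n,\hat f^n_{\rm pen})$ be a measurable minimiser of
$$\gamma^n(g)+\operatorname{pen}_n(m)^{1/2}\qquad\text{over }m\in M_n\text{ and }g\in\mathbb S_m\text{ with }\|g\|\le T.$$
If $M_n$ is empty, set $\hat f^n_{\rm pen}:=0$. The degree bound $r$ is the only tuning parameter.

## 3. Error bounds and adaptiveness

### 3.1. *Oracle inequality*

For a cell size $h>0$ and $\lambda\ge1$, let
$$\Theta(\lambda):=\frac{L\operatorname{tr}\sigma^2}{h^2}+\int\Big(\frac1\lambda\wedge\frac{|x|}h\wedge\frac{L|x|^2}{h^2}\Big)F(dx).$$
This function is continuous and non-increasing. The cost of discrete sampling is described by
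$$\Lambda(h,\Delta,T):=\min\big(\{\lambda\in[1,L]:\Delta\Theta(\lambda)\le1\}\cup\{L\}\big).$$

**Theorem 3.1 (oracle inequality).** *There are constants $C=C(\mathbb D)$ and $K=K(\mathbb D,A)$ such that, for all $X\in\mathcal L(A)$, $r\in\mathbb N$, $\Delta\le1$ and $T\ge3$,*
$$E\|f-\hat f^n_{\rm pen}\|^2\le Ke^{Cr}\inf_{m\ge0}\Big(\|f-\mathcal P_mf\|^2+\frac{(m+1)^2d_m}{T}\,e^{C\Lambda(h_m,C\Delta,T)}\Big).\tag{3}$$

The next result shows that the exponential factor cannot be avoided near any process in $\mathcal L$. Put $w(x):=(1+|x|)^{-d-1}$. Let $\mathcal G_m(\varepsilon)$ be the set of functions $g$ on $\mathbb R^d$ with $0\le g\le\varepsilon w$ that are constant on each cell of $\mathcal D_m$. We write $X^g$ for the sum of $X$ and an independent compound Poisson process with Lévy density $g$.

**Theorem 3.2 (local lower bound).** *For $\varepsilon\in\,]0,1]$ there are constants $C=C(d)$ and $K=K(\mathbb D,A,\varepsilon)$ such that, for all $X\in\mathcal L(A)$, $\Delta\le1$, $T\ge3$ and $m$ with $2^{md}\le\sqrt T$,*
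$$\inf_{\hat f}\sup_{g\in\mathcal G_m(\varepsilon)}E_{X^g}\|f+g-\hat f\|^2\ge\frac1{KT}\,e^{\Lambda(h_m,\Delta/C,T)/100}.\tag{4}$$
*The infimum extends over all estimators, including those that use the triplet of $X$.*

**Remark 1.** The bounds (3) and (4) identify the exponent up to constants, which we have not optimised. Our penalty also contributes the factor $(m+1)^2$. Because of it, (3) loses a logarithm on Sobolev classes compared with the rate $T^{-2k/(2k+d)}$ of Ueltzhöfer and Klüppelberg (2011). Neither point affects the equivalences below.

### 3.2. *The exact sampling condition*

For $X^0\in\mathcal L$, let $\mathcal C(X^0)$ be the class of all $X\in\mathcal L$ that have the same $\sigma^2$ as $X^0$ and whose Lévy measure differs from that of $X^0$ by a finite signed measure. In the following statements, $V$ and $\Psi$ belong to $X^0$.

**Theorem 3.3 (necessary and sufficient condition).** *Let $X^0\in\mathcal L$, $r\in\mathbb N$, $T_n\to\infty$ and $\Delta_n\le1$. The following are equivalent.*

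(i) *$X^0$ has finite variation, or $\Delta_nV(\log T_n)\to0$.*

(ii) *For every $X\in\mathcal C(X^0)$, there are finite constants $K$ and $(K_m)_{m\ge0}$ such that $\hat f^n_{\rm pen}$ satisfies (1) for all $n$.*

(iii) *Some sequence of estimators has mean squared error $O(1/T_n)$ for every $X\in\mathcal C(X^0)$ whose density $f$ is constant on the cells of some $\mathcal D_m$.*

No uniformity in $X$ is required in (iii). For a fixed mesh size, the obstruction already appears in the simplest model.

**Corollary 3.4 (fixed mesh size).** *Let $X^0\in\mathcal L$, $T_n\to\infty$ and $\Delta_n\equiv\Delta$. If $X^0$ has finite variation, then (ii) holds. Otherwise, no sequence of estimators has mean squared error $O(1/T_n)$ for every $X\in\mathcal C(X^0)$ whose Lévy density is constant on $\mathbb D$.*

### 3.3. *Estimation of analytic Lévy densities*

Many standard Lévy densities are analytic away from the origin. We call $f$ *analytic on $\mathbb D$* if there is an $R<\infty$ with $\sup_{\mathbb D}|\partial^\alpha f|\le R^{1+\alpha_1+\dots+\alpha_d}\alpha!$ for all multi-indices $\alpha$. This is a condition on $\mathbb D$ alone.

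**Theorem 3.5 (almost parametric rates).** *Let $X^0\in\mathcal L$, $T_n\to\infty$ and $\Delta_n\le1$. The following are equivalent.*

(i) *$\Delta_n\Psi(\log T_n)/\log T_n\to0$.*

(ii) *For each $\eta>0$ there is a $\rho=\rho(\eta,\mathbb D)>0$ such that $\hat f^n_{\rm pen}$ with $r=\lceil\rho\log T_n\rceil$ has mean squared error $O(T_n^{-1+\eta})$ for every $X\in\mathcal C(X^0)$ with $f$ analytic on $\mathbb D$.*

(iii) *For each $\eta>0$, some sequence of estimators has mean squared error $O(T_n^{-1+\eta})$ for every such $X$.*

## 4. Examples

Table 1 evaluates the two criteria for univariate processes in $\mathcal L$. In the first four rows $\sigma^2=0$, and the first column gives the order of the Lévy density near the origin.

**Table 1.** Necessary and sufficient conditions on a bounded mesh size.

| Behaviour at the origin | Oracle inequality (1) | Almost parametric rate for analytic $f$ |
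|---|---|---|
| $O(\lvert x\rvert^{-1-\beta})$, $\beta<1$ (gamma, inverse Gaussian) | none | none |
| $x^{-2}/\log(1/\lvert x\rvert)$ | $\Delta\log\log\log T\to0$ | none |
| $x^{-2}$ (Cauchy, normal inverse Gaussian) | $\Delta\log\log T\to0$ | $\Delta\to0$ |
| $\lvert x\rvert^{-1-\beta}$, $1<\beta<2$ | $\Delta(\log T)^{\beta-1}\to0$ | $\Delta(\log T)^{\beta-1}\to0$ |
| $\sigma^2\ne0$ | $\Delta\log T\to0$ | $\Delta\log T\to0$ |

The Blumenthal–Getoor index does not decide the question. A density of order $x^{-2}\log^{-p}(1/|x|)$ has index one for every $p$, but (1) is attainable at fixed $\Delta$ exactly when $p>1$.

Under finite variation the cost of a fixed sieve is bounded in $T$, but it can grow quickly as the cells shrink. For a stable process of index $\beta<1$ and $h\le1$, we have $\Theta(\lambda)\asymp h^{-\beta}\lambda^{\beta-1}$ on $[1,L]$. Hence
$$\Lambda(h,\Delta,T)\asymp\big(1\vee(\Delta h^{-\beta})^{1/(1-\beta)}\big)\wedge L.$$
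Deconvolution at frequency $1/h$ would suggest the smaller exponent $\Delta h^{-\beta}$. The additional power is due to the unknown jumps outside $\mathbb D$.

## Appendix A. Proofs

The constants $c,C,C_1,\dots$ depend only on $d$ and $\mathbb D$. The constant $K$ may also depend on $A$ and $\varepsilon$. Unnumbered constants may change from line to line.

Let $\varphi:=e^{\Delta\psi}$ and $\omega:=-\Delta\operatorname{Re}\psi$. For $X\in\mathcal L(A)$ and $s\ge1$, the definitions give
$$|\psi(u)|\le K(1+|u|^2),\qquad\omega(u)\le C\Delta\Psi(|u|),\qquad\Psi(st)\le s^2\Psi(t).\tag{A1}$$
Moreover, $\psi(u+z)-\psi(u)-\psi(z)=-u^\top\sigma^2z+\int(e^{iu\cdot x}-1)(e^{iz\cdot x}-1)F(dx)$. By the Cauchy–Schwarz inequality,
$$|\psi(u+z)-\psi(u)|\le|\psi(z)|+2|\operatorname{Re}\psi(u)\operatorname{Re}\psi(z)|^{1/2}.\tag{A2}$$

### A.1. *Proof of Lemma 2.1*

Write $\kappa=\kappa_m$. By Fourier inversion, $\mathcal F^{-1}[\psi\mathcal F\kappa](x)$ equals
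$$-b\cdot\nabla\kappa(x)+\tfrac12\operatorname{tr}(\sigma^2\nabla^2\kappa(x))+\int\big(\kappa(x-y)-\kappa(x)+y\cdot\nabla\kappa(x)1_{\{|y|\le1\}}\big)F(dy).$$
If $x$ lies in a core, then $x+[-h_m/4,h_m/4]^d$ lies in its cell and does not contain the origin. Hence $\kappa$ vanishes near $x$, and the expression reduces to $\kappa*f(x)$.

For the inequality, scaling and tensorisation reduce the problem to $d=1$ and the cell $[-1/2,1/2]$. For a polynomial $p$ of degree less than $r$, we have
$$P:=\kappa*p=S(\partial)p,\qquad S(z):=\prod_l\frac{\sinh(a_lz)}{a_lz}.$$
Here $a_l\le1/r$ and $\sum_la_l\le1/4$, including the appended widths.

For complex $|z|\le1$ we have $|\sinh(z)/z|\ge1-|z|/5\ge e^{-|z|}$. Thus $|1/S|\le e^{r/4}$ on the disc of radius $r$, and the Taylor coefficients $c_j$ of $1/S$ satisfy $|c_j|\le e^{r/4}r^{-j}$.

Expansion in Legendre polynomials gives $\sup_{|z|\le2}|P(z)|\le e^{Cr}\|P\|_{L^2[-1/4,1/4]}$. By Cauchy's estimate, $|P^{(j)}|$ is at most $j!$ times this bound on the cell. The claim follows from $p=\sum_{j<r}c_jP^{(j)}$ and $j!\le r^j$. ∎

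### A.2. *Proof of Theorem 3.1*

The loss is at most $(T+A)^2$. We may therefore assume that $T$ exceeds a constant depending on $A$ and $\mathbb D$.

**Step 1: two good events.** Let $\tilde\Omega:=\{\sup_{|u|\le T^2}|\tilde\varphi-\varphi|\le T^{-1/4}\}$, and define $\hat\Omega$ in the same way from $\hat\varphi$. The Lévy–Itô decomposition and the subadditivity of $\log(1+|\cdot|)$ give $E\log(1+|X_\Delta|)\le K$. With $\delta:=\exp(-T^{1/3})$, it follows that
$$E(2\wedge d\delta|X_\Delta|)\le d\delta^{1/2}+2P(|X_\Delta|>\delta^{-1/2})\le KT^{-1/3}.$$
This expectation bounds the oscillation of $\varphi$ over distances up to $\delta$. The corresponding empirical mean bounds that of $\tilde\varphi$.

Apply Hoeffding's inequality, with deviation $T^{-1/4}/4$, to this empirical mean and to $\tilde\varphi$ on a $\delta$-net with at most $(3T^2/\delta)^d$ points. Since $N\ge T/2$, we obtain
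$$P(\tilde\Omega^c)=P(\hat\Omega^c)\le C(T^2/\delta)^de^{-c\sqrt T}\le KT^{-3}.$$
The two complements thus contribute at most $K/T$ to the risk.

From now on we condition on the first half of the sample and assume that $\tilde\Omega$ occurs. For $|u|\le U$ we then have $|\varphi(u)|\ge|\tilde\varphi(u)|/2\ge T^{-1/8}/2$. Hence
$$|\varphi(u)|^{-4}\le16\,W(|u'|)\qquad\text{if }|u|\le U\text{ and }|u-u'|\le1.\tag{A3}$$

**Step 2: the size of the penalty.** Let $2^m\le T$ and $h:=h_m$. We claim that, for a sufficiently large $C_1$,
$$\Xi_m\le e^{C\lambda},\qquad\text{where }\lambda:=r\vee\Lambda(h,C_1\Delta,T).\tag{A4}$$
If $\lambda\ge L$, this follows from $\Xi_m\le T^6$. Otherwise $\Delta\Theta(\lambda)\le1/C_1$. Let $s_j:=2^j\lambda$ and $t_j:=s_j/h$, and let $J$ be the first index with $s_J\ge112L$. Then $s_J\le224L$. For $y>0$, geometric summation gives
$$\sum_{j=0}^J(s_j^{-1}\wedge s_jy^2)\le\frac2\lambda\wedge4y\wedge448Ly^2.$$
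Taking $y=|x|/h$, integrating and adding the Brownian part, we find
$$\sum_{j=0}^J\frac{\Delta\Psi(t_j)}{s_j}\le448\,\Delta\Theta(\lambda)\le\frac{448}{C_1}.\tag{A5}$$

Since $t_j\ge1/h_0$, (A1) provides a constant $C_2$ with $\omega(u)\le C_2\Delta\Psi(t_j)$ for $|u|\le4t_j+1$. For large $C_1$, (A5) shows that $\omega\le L/16$ on $\{|u|\le4t_J+1\}$. Also $4t_J+1\le T^2$ for large $T$. On $\tilde\Omega$ we therefore have $U\ge4t_J+1$ and
$$W(t)\le16\exp(4C_2\Delta\Psi(t_j))\qquad(t\le4t_j,\ j\le J).$$

Consider the sequence $a$ that contains $q_j$ copies of $1/t_j$, where $q_j:=\lfloor4C_2\Delta\Psi(t_j)\rfloor$ for $j<J$ and $q_J:=\lceil6L\rceil$. Its entries are at most $h/r$. By (A5), their sum is at most $h(1792\,C_2/C_1+1/16)\le h/8$ for large $C_1$. So $a$ is admissible.

For $t\ge2t_j$ we have $\mathcal E_a(t)^2\le e^{-q_j}$. Consequently, $\mathcal E_a^2W\le16e$ on each interval $[2t_j,4t_j]$ with $j<J$, and $\mathcal E_a^2W\le1$ on $[2t_J,\infty[$. On $[0,2t_0]$, the term $j=0$ of (A5) gives $W\le16e^\lambda$. This proves (A4).

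**Step 3: decomposition of the error.** Fix $m\in M_n$, so that $v_m\le1$ and $r2^m\le T$. Write $\kappa=\kappa_m$ and $B(u):=(1\wedge(a_0|u|)^{-1})^{d+3}$. The function $\sin(t)/t$ is bounded by $1\wedge|t|^{-1}$, and its derivative by twice this quantity. The choice of $a$ therefore yields, for each coordinate $l$,
$$\big(|\mathcal F\kappa(u)|^2+h_m^{-2}|\partial_l\mathcal F\kappa(u)|^2\big)W(|u|)\le4\,\Xi_mB(u)^2.\tag{A6}$$
Furthermore,
$$\int B(u)^2|u|^jdu\le Cd_m(r2^m)^j\qquad(0\le j\le4).\tag{A7}$$

Put $k:=1_{\{|u|\le U\}}\mathcal F\kappa$. On $\hat\Omega$ and for $|u|\le U$, we have $|\hat\varphi/\varphi-1|\le1/2$. Hence $\Delta(\hat\psi-\psi)$ is the principal logarithm of $\hat\varphi/\varphi$. By Lemma 2.1 and Plancherel's identity,
$$\|\hat\nu_m-\kappa*f\|_{L^2(\mathbb D_m^\circ)}\le Z_1+Z_2+Z_3\qquad\text{on }\hat\Omega,$$
where
$$Z_1:=\frac1\Delta\big\|\mathcal F^{-1}[k(\hat\varphi/\varphi-1)]\big\|,\qquad Z_2^2:=\frac1{\Delta^2}\int|k|^2|\hat\varphi/\varphi-1|^4,\qquad Z_3^2:=\int_{|u|>U}|\psi\,\mathcal F\kappa|^2.$$
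We have $E|\hat\varphi(u)-\varphi(u)|^4\le CN^{-2}$ and $N\Delta=T/2$, and $W=T^6$ beyond $U$. Thus (A1), (A3), (A6) and (A7) give
$$EZ_2^2+Z_3^2\le K\Xi_md_m\big(T^{-2}+T^{-6}(r2^m)^4\big)\le Kv_m/T.\tag{A8}$$

**Step 4: the linear term.** For an increment $Y$, let $\xi(u):=k(u)(e^{iu\cdot Y}/\varphi(u)-1)$ and $\zeta:=\mathcal F^{-1}\xi$. Then $Z_1=\|(2/T)\sum_{j=1}^N\zeta_j\|$ with independent centred copies $\zeta_j$ of $\zeta$. By (A3), (A6) and (A7), we have $\|\zeta\|^2\le CTv_m$. We show that the second moment is smaller by a factor $\Delta$:
$$E\|\zeta\|^2\le K\Delta Tv_m.\tag{A9}$$

Choose $\tau\in\,]0,1]$ with $\tau|x|\le\pi$ on $\mathbb D$. Since $0\notin\mathbb D$, we have $\sum_l|e^{i\tau x_l}-1|^2\ge c$ on $\mathbb D$. With the unit vectors $e_l$, this gives
$$\|\zeta\|^2\le C\sum_{l=1}^d\int|\xi(u+\tau e_l)-\xi(u)|^2du.$$
Fix $z=\tau e_l$, and note that
$$E|e^{iu\cdot Y}/\varphi(u)-1|^2=e^{2\omega(u)}-1\le K\Delta(1+|u|^2)|\varphi(u)|^{-2}.\tag{A10}$$

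Suppose first that both $|u|\le U$ and $|u+z|\le U$. Then
$$|\xi(u+z)-\xi(u)|\le|k(u+z)-k(u)|\,\Big|\frac{e^{iu\cdot Y}}{\varphi(u)}-1\Big|+|k(u+z)|\,\Big|\frac{e^{iz\cdot Y}}{\varphi(u+z)}-\frac1{\varphi(u)}\Big|.$$
For the first summand, use $|k(u+z)-k(u)|^2\le\int_0^1|\partial_l\mathcal F\kappa(u+sz)|^2ds$, (A10), and (A3) with $u'=u+sz$. By (A6) and (A7), its integrated second moment is at most $K\Delta r^2d_m\Xi_m$.

For the second summand, let $\bar\omega:=\omega(u)\vee\omega(u+z)$. By (A2) and (A3), its random factor has second moment at most
$$2e^{2\bar\omega}\big(2\Delta|\psi(z)|+\Delta^2|\psi(u+z)-\psi(u)|^2\big)\le K\Delta(1+\bar\omega)e^{2\bar\omega}\le K\Delta W(|u+z|).$$
Its contribution is therefore at most $K\Delta d_m\Xi_m$.

Suppose next that exactly one of the two points, say $u'$, satisfies $|u'|\le U$. Then $W(|u'|)=T^6$. As $|u'|\le T^2$ and $|\varphi(u')|^{-2}\le4T^{1/4}$, (A10) gives $E|\xi(u')|^2\le K\Delta|\mathcal F\kappa(u')|^2W(|u'|)$. This also contributes at most $K\Delta d_m\Xi_m$, and (A9) follows.

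We now use Bernstein's inequality in Hilbert space (Pinelis 1994, Theorem 3.4). If independent centred summands have norms at most $\beta$ and second moments summing to at most $s^2$, then the norm of their sum exceeds $t$ with probability at most $2\exp(-t^2/(2s^2+2\beta t/3))$. In our case $s^2=Kv_m$ and $\beta=C(v_m/T)^{1/2}$.

Let $\ell:=\log(eTv_m)$, which lies between $1+m\log2$ and $2\sqrt T$. For $t\ge\ell$ we obtain $P(Z_1>t\sqrt{v_m})\le2e^{-t\ell/K}$. Integration gives
$$E\big(Z_1-\operatorname{pen}_n(m)^{1/2}\big)_+^2\le Kv_me^{-\ell^2/K}\le\frac KTe^{\ell-\ell^2/K}\le\frac{K2^{-m}}T.$$
Since $v_{m+1}\ge2v_m$, we have $\sum_{m\in M_n}v_m\le2$. Together with (A8), this shows that
$$E\big[\gamma^n(f)^21_{\hat\Omega}\big]\le K/T.\tag{A11}$$

**Step 5: model selection.** Let $m\in M_n$ and $R:=\gamma^n(\mathcal P_mf)+\operatorname{pen}_n(m)^{1/2}$. The contrast is 1-Lipschitz on $L^2(\mathbb D)$, so
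$$R\le\gamma^n(f)+\|f-\mathcal P_mf\|+\operatorname{pen}_n(m)^{1/2}.$$
Put $m':=m\vee m_n^{\rm pen}$. Since $\|\mathcal P_mf\|\le A\le T$, the definition of the estimator shows that $\gamma^n(\hat f^n_{\rm pen})$ and $\operatorname{pen}_n(m')^{1/2}$ are both at most $R$. Lemma 2.1, applied in $\mathbb S_{m'}$, yields
$$\|\hat f^n_{\rm pen}-\mathcal P_mf\|\le e^{Cr}\big(\gamma^n(\hat f^n_{\rm pen})+\gamma^n(\mathcal P_mf)+2\operatorname{pen}_n(m')^{1/2}\big)\le4e^{Cr}R.$$
By (A11) and $\operatorname{pen}_n(m)\ge1/T$,
$$E\big[\|f-\hat f^n_{\rm pen}\|^21_{\hat\Omega}\big]\le Ke^{Cr}\big(\|f-\mathcal P_mf\|^2+\operatorname{pen}_n(m)\big).$$
In particular, the left-hand side is at most $Ke^{Cr}$, which is also true if $M_n$ is empty. The display therefore holds for $m\notin M_n$ as well.

If $2^m\le T$, then (A4) gives $\operatorname{pen}_n(m)\le(m+1)^2d_mT^{-1}\exp(C(r+\Lambda(h_m,C_1\Delta,T)))$. If $2^m>T$, the bracket in (3) exceeds one. Integrating over the first half of the sample completes the proof. ∎

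### A.3. *Proof of Theorem 3.2*

Let $\psi_0$ be the exponent of the triplet $(0,\sigma^2,F_{|\{|x|\le1\}})$. Let $\mu$ be the law with characteristic function $e^{\Delta\psi_0}$, and put $\omega_0:=-\Delta\operatorname{Re}\psi_0$. We write $\|p\|_w^2:=\int p^2/w$ and $e^{*p}:=\delta_0+\sum_{j\ge1}p^{*j}/j!$. The weight satisfies
$$w*w\le Cw,\qquad w(x)w(y)\le w(x-y)\le w(x)/w(y).$$

**Lemma A.1 (two hypotheses).** *Let $\varepsilon w\le g\le w/\varepsilon$, $|G|\le g$ and $T\|G*\mu\|_w^2\le1$. Then every estimator has mean squared error at least $\|G\|^2/K$ under $X^g$ or under $X^{g+G}$.*

*Proof.* Up to convolution with a common probability measure, the two increment laws are
$$P_0=e^{-\Delta\int g}\mu*e^{*\Delta g},\qquad P_1=e^{-\Delta\int G}P_0*e^{*\Delta G}.$$
The signed measure $P_0*e^{*\Delta G}-P_0$ has the density $p=\Delta(G*\mu)*\varrho$, where
$$\varrho:=e^{-\Delta\int g}e^{*\Delta g}*\sum_{j\ge0}\frac{(\Delta G)^{*j}}{(j+1)!},\qquad|\varrho|\le e^{*2g}\le\delta_0+Kw.$$
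For any function $q$, the Cauchy–Schwarz inequality gives $(|q|*w)^2\le((q^2/w)*w)\,(w*w)$. Convolution with $w$ is therefore bounded for $\|\cdot\|_w$, and $\|p\|_w\le K\Delta\|G*\mu\|_w$.

The second moment of $\mu$ is at most $K$. The one-jump term thus shows that $P_0(dx)\ge K^{-1}\Delta w(x)dx$. Hence
$$\chi^2(P_1,P_0)=\operatorname{Var}_{P_0}(dP_1/dP_0)\le K\Delta^{-1}\|p\|_w^2\le K\Delta/T.$$
The Kullback–Leibler divergence between the two sample laws is consequently at most $K$. The minimum of the two laws then has mass at least $e^{-K}/2$ (Tsybakov 2009, Lemma 2.6). Since the two losses always sum to at least $\|G\|^2/2$, the claim follows. ∎

**Lemma A.2 (folding).** *For $\delta>0$ there are finite measures $\Pi_1,\dots,\Pi_d$ such that $\Pi_l$ is carried by $\{y:\delta\le y_l=|y|\le1\vee2\delta\}$ and*
$$\int(1-\cos u\cdot y)\,\Pi_l(dy)\le\omega_0(u)/2\qquad(u\in\mathbb R^d).\tag{A12}$$
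*Moreover, every non-decreasing function $\chi\ge0$ satisfies*
$$\sum_l\int\chi(|y|)\,\Pi_l(dy)\ge\frac\Delta{8d}\Big(\chi(\delta)\frac{\operatorname{tr}\sigma^2}{\delta^2}+\int_{|x|\le1}\chi(|x|\vee\delta)\Big(1\wedge\frac{|x|^2}{\delta^2}\Big)F(dx)\Big).\tag{A13}$$

*Proof.* Let $j(x):=\lceil\delta/|x|\rceil$. Take the image of $\frac\Delta2j(x)^{-2}1_{\{|x|\le1\}}F(dx)$ under the map $x\mapsto j(x)x$. Write $\sigma^2=\sum_kc_kc_k^\top$ with non-zero vectors $c_k$, and add an atom of mass $\Delta|c_k|^2/(2\delta^2)$ at each point $\delta c_k/|c_k|$.

The resulting measure satisfies (A12), because $1-\cos(jt)\le j^2(1-\cos t)$ for integers $j$ and $1-\cos t\le t^2/2$. It satisfies the lower bound in (A13), because $j(x)^{-2}\ge(1\wedge|x|^2/\delta^2)/4$ and $\sum_k|c_k|^2\ge\operatorname{tr}\sigma^2/d$.

Finally, split the measure according to the first index $l$ with $|y_l|=|y|$, and replace $y$ by $-y$ where $y_l<0$. This changes neither $|y|$ nor $\cos u\cdot y$. ∎

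**Lemma A.3 (masking).** *Let $\delta\le1+100h_0$, and let $\Pi\le\Pi_1$ be a measure of mass at most $L/25$. Put*
$$Q:=e^{-\Pi(\mathbb R^d)}e^{*\Pi},\qquad\varpi:=1+\int|y|\,\Pi(dy),\qquad\bar x:=\max_{x\in\mathbb D}x_1.$$
*Let $G_0:\mathbb R^d\to[0,1]$ vanish outside $\mathbb D$, and set $H:=(G_0*Q)1_{\{x_1\le\bar x\}}$. Then $H$ vanishes at distances greater than $h_0$ from $\mathbb D$, and there is a function $G$ with*
$$G=G_0\text{ on }\mathbb D,\qquad|G|\le CT^{1/8}w,\qquad\|G*\mu\|_w\le K\varpi^{d+1}\|H\|_{L^2(\mathbb R^d)}.$$
*The same holds for every other coordinate.*

*Proof.* The convolution inverse of $Q$ is $Q^{-1}=e^{\Pi(\mathbb R^d)}e^{*(-\Pi)}$. Both measures are carried by the convex cone $\{y:y_1=|y|\}$. This gives the claim about the support of $H$, and hence $0\le H\le Cw$.

Define $G:=H*Q^{-1}$. The difference
$$G_0-G=\big((G_0*Q)1_{\{x_1>\bar x\}}\big)*Q^{-1}$$
vanishes on $\{x_1\le\bar x\}$, which contains $\mathbb D$.

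Since $\Pi$ has bounded support, the first $d+1$ cumulants of $y_1=|y|$ under $Q$ are at most $C\varpi$, and $\varpi\le CL$. Together with $|Q^{-1}|\le e^{2\Pi(\mathbb R^d)}Q$, this yields
$$|G|\le CT^{2/25}w\int(1+|y|)^{d+1}Q(dy)\le CT^{1/8}w.$$

Finally, $\mathcal F(G*\mu)=e^\Phi\,\mathcal FH$ with $\Phi(u):=\Delta\psi_0(u)+\int(1-e^{iu\cdot y})\Pi(dy)$. By (A12), $\operatorname{Re}\Phi\le-\omega_0/2$. The Cauchy–Schwarz inequality gives $\Delta|\nabla\psi_0|\le K\omega_0^{1/2}$, and the derivatives of $\psi_0$ of orders $2,\dots,d+1$ are bounded by $K$. All derivatives of $e^\Phi$ up to order $d+1$ are therefore bounded by $K\varpi^{d+1}$. The last assertion now follows from Plancherel's identity, Leibniz's rule and the bounded support of $H$. ∎

We turn to the theorem. Let $h:=h_m$ and $\Lambda:=\Lambda(h,\Delta/C_3,T)$ with $C_3:=1+3200d^2$.

Suppose first that $\Lambda>100\vee2A$. By continuity, $\Delta\Theta(\Lambda)\ge C_3$. The jumps with $|x|>1$ contribute at most one to this quantity, since $F(|x|>1)\le2A$. Apply Lemma A.2 with
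$$\lambda:=\Lambda/100,\qquad\delta:=100h/L,\qquad\chi(t):=\lambda^{-1}\wedge(t/h).$$
Then $\chi(\delta)=100/L$, and the right-hand side of (A13) is at least $(C_3-1)/(800d)=4d$. After relabelling the coordinates, some multiple $\Pi\le\Pi_1$ of $\Pi_1$ satisfies $\int\chi(|y|)\Pi(dy)=4$.

The mass of $\Pi$ is at most $4/\chi(\delta)=L/25$. On its support we have $|y|\le C\lambda\chi(|y|)$, so $\varpi\le C\lambda$. Using $1-e^{-s}\ge(1\wedge s)/2$, we get
$$Q(y_1\le h)\le\exp\Big(\lambda-\int(1-e^{-\lambda y_1/h})\Pi(dy)\Big)\le e^{-\lambda}.$$
If instead $\Lambda\le100\vee2A$, take $\Pi:=0$ and $\lambda:=1$. In both cases, $Q(y_1\le h)\le e^{1-\lambda}$.

Let $G_0$ be the indicator of a cell that touches the face $\{x_1=\bar x\}$. Only shifts with $y_1\le h$ contribute to $H$, so $\|H\|_{L^2(\mathbb R^d)}\le e^{1-\lambda}h^{d/2}$. Take $G$ from Lemma A.3. Let $w_0$ be equal to $w$ outside $\mathbb D$ and to $\min_{\mathbb D}w$ on $\mathbb D$, and set
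$$g:=\frac\varepsilon2w_0,\qquad\theta:=\frac{e^\lambda}{K'\lambda^{d+1}(Th^d)^{1/2}}.$$
We have $e^\lambda\le eT^{1/100}$ and $Th^d\ge h_0^d\sqrt T$. For a sufficiently large $K'=K'(\mathbb D,A,\varepsilon)$, it follows that $|\theta G|\le g$ and $T\|\theta G*\mu\|_w^2\le1$.

Both $g$ and $g+\theta G$ belong to $\mathcal G_m(\varepsilon)$. Lemma A.1, with $c\varepsilon$ in place of $\varepsilon$, bounds the minimax risk from below by
$$\frac{\theta^2h^d}K\ge\frac{e^{2\lambda}}{K\lambda^{2d+2}T}\ge\frac{e^{\Lambda/100}}{KT}.\qquad∎$$

### A.4. *Proof of Theorem 3.3 and Corollary 3.4*

A superscript $0$ refers to $X^0$.

*(i) implies (ii).* Let $X\in\mathcal C(X^0)$, and let $a$ be the total variation of $F-F^0$. Then $\Theta(\lambda)\le\Theta^0(\lambda)+a/\lambda$. Under finite variation,
$$\Theta^0(\lambda)\le\int(\lambda^{-1}\wedge|x|/h)\,F^0(dx).$$
This bound does not depend on $L$ and tends to zero as $\lambda\to\infty$. In the other case of (i), we use
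$$\Theta^0(\lambda)\le(h^{-1}+h^{-2})V(L)+F^0(|x|>1)/\lambda.$$
Either way, $\sup_n\Lambda(h_m,C\Delta_n,T_n)<\infty$ for each $m$, and Theorem 3.1 gives (ii).

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Suppose that (i) fails. Then $V(t)\to\infty$. Deleting the jumps of $X^0$ in $\mathbb D$ preserves $\mathcal C(X^0)$ and changes $V$ by a bounded amount. We may thus assume that $F^0(\mathbb D)=0$ and that $\Delta_nV(L_n)\ge\vartheta>0$ along a subsequence.

Put $c_h:=h^{-1}\wedge h^{-2}$. For fixed $h$ and $\lambda$ and all large $L$,
$$\Theta^0(\lambda)\ge c_h\big(V(L)-F^0(|x|>h/\lambda)\big)\ge c_hV(L)/2.$$
Choose $m$ with $c_{h_m}\vartheta>2C_3$. Then $\Lambda^0(h_m,\Delta_n/C_3,T_n)\to\infty$ along the subsequence.

Let $\mathcal G$ be the set of all $g\ge0$ that are constant on the cells of $\mathcal D_m$ and satisfy $\|g/w\|_\infty<\infty$. It is complete for this norm. Let $R_n(g)$ be the risk under $(X^0)^g$ of the estimator in (iii). The sample laws for $g$ and $g'$ are within $T_n\|g-g'\|_{L^1}$ in total variation. By truncating the loss, we see that $R_n$ is lower semicontinuous. The sets
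$$\{g\in\mathcal G:T_nR_n(g)\le j\text{ for all }n\ge j\},\qquad j\in\mathbb N,$$
are therefore closed, and by (iii) they cover $\mathcal G$.

By Baire's theorem, one of these sets contains $g_1+\mathcal G_m(\varepsilon)$ for some $g_1\in\mathcal G$ and $\varepsilon>0$. This contradicts Theorem 3.2 at the process $(X^0)^{g_1}$, whose functional $\Lambda$ is at least $\Lambda^0$.

If $\Delta$ is fixed and the variation is infinite, then $\vartheta$ can be taken arbitrarily large. The argument then works with $m=0$, which proves the corollary. ∎

### A.5. *Proof of Theorem 3.5*

*(i) implies (ii).* Let $\rho\in\,]0,1[$ and $r=\lceil\rho L\rceil$. Taylor's theorem on each cell gives $\|f-\mathcal P_mf\|\le CR\,(dRh_m)^r$. Fix $m$ with $dRh_m\le e^{-1/\rho}$. The approximation error is then $O(1/T)$.

For $\lambda\le L$ and with $a$ as in Section A.4,
$$\Theta(\lambda)\le\frac{\Psi(L/h_m)+a}{\lambda}\le\frac{(1+h_m^{-2})\Psi(L)+a}\lambda.$$
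By (i), $\Delta\Theta(\rho L)\to0$. Hence $\Lambda(h_m,C\Delta,T)\le\rho L$ for large $n$. Theorem 3.1 bounds the risk by $O(L^dT^{-1+2C\rho})$, and any $\rho<\eta/(2C)$ has the required property.

*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Suppose that (i) fails. As before, we may assume that $F^0(\mathbb D)=0$. Apply Lemma A.2 to $X^0$ with $\delta=1/L$ and $\chi=1$. The total mass of the $\Pi_l$ is at least $\Delta(\Psi(L)-F^0(|x|>1))/(8d)$. Hence there is a $\vartheta\in\,]0,1/25]$ such that, along a subsequence and after relabelling the coordinates, some $\Pi\le\Pi_1$ has mass exactly $\vartheta L$.

Use Lemma A.3 with $G_0(x):=e^{L(x_1-\bar x)/8}1_{\mathbb D}(x)$. Since $y_1\ge1/L$ on the support of $\Pi$,
$$0\le H\le\int e^{-Ly_1/8}Q(dy)\le\exp\big(-(1-e^{-1/8})\vartheta L\big)\le T^{-\vartheta/10}.$$
With $\theta:=T^{-1/2+\vartheta/20}$ and $\varpi\le CL$, the resulting function $G$ satisfies
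$$T\|\theta G*\mu\|_w^2\to0,\qquad\|\theta G\|^2\ge cL^{-1}T^{-1+\vartheta/10}.\tag{A14}$$
Consider the norm
$$\|g\|_*:=\|g/w\|_\infty+\sup_\alpha\sup_{\mathbb D}|\partial^\alpha(g_{|\mathbb D})|/\alpha!.$$
Since $(L/8)^j/j!\le T^{1/8}$ for all $j$, we have $\|\theta G\|_*\le C\theta T^{1/8}\to0$.

The functions $g\ge0$ with $\|g\|_*<\infty$ form a complete metric space, and all of them are analytic on $\mathbb D$. Take the estimators from (iii) with $\eta=\vartheta/20$. The Baire argument of Section A.4 provides a ball in this space on which their risks are at most $jT_n^{-1+\eta}$ for all $n\ge j$.

After adding a small multiple of $w_0$ to the centre $g$ and shrinking the ball, we may assume that $\varepsilon w\le g\le w/\varepsilon$ for some $\varepsilon>0$. For large $n$ in the subsequence, $|\theta G|\le g$ and $g+\theta G$ lies in the ball. By Lemma A.1 and (A14), the risk at $g$ or at $g+\theta G$ is at least $T^{-1+2\eta}/(KL)$. This is a contradiction. ∎
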